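# Robust Pick-and-Place Planning Is EXPSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling-based task and motion planners are guaranteed to solve robustly feasible problems, but they cannot in general tell whether a problem is one of these. This paper determines the complexity of that question. For factored transition systems with semialgebraic constraints and reversible actions, we show that robust reachability is a semialgebraic relation. It can be computed in exponential space, and in polynomial time when the number of real variables is fixed. No controllability condition is required. The space bound is tight for pick-and-place planning. Consider a cube that translates in three dimensions among polyhedral obstacles and movable boxes, each with at most three prescribed grasps. It is EXPSPACE-hard to distinguish robustly feasible problems of this kind from infeasible ones, and shortest plans can be doubly exponentially long. Neither robustness nor reversibility can be dropped. With finitely many grasps per box, there is a fixed scene in which feasibility at zero clearance is undecidable. There is another, in which one box can only be pushed, where robust feasibility is undecidable.

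## 1 Introduction

A robot that rearranges objects must choose a sequence of actions together with their continuous parameters. Garrett, Lozano-Pérez and Kaelbling (2018) model this choice by a *factored transition system*, in which each action changes a few variables and equality constraints hold the others fixed. They give two sampling-based algorithms that, with sufficient samplers, solve every *robustly feasible* problem with probability one. A problem is robustly feasible if some plan survives all small perturbations of its free parameters. On other problems these algorithms may run forever. It is therefore natural to ask whether robust feasibility can be recognized, and at what cost.

The expected answer is polynomial space. Motion planning is PSPACE-complete, even for many independently moving bodies. Vega-Brown and Roy (2020) obtain the same classification for task and motion planning under an accessibility condition. We show that pick-and-place planning is strictly harder.

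Our first contribution is a decision procedure. In a semialgebraic factored transition system whose actions can be undone, the pairs of states joined by a robust plan form a semialgebraic set, although plan length is unbounded. A formula for this set can be computed in exponential space (Theorems 1 and 2). The reason is that a variable which can be changed once can be changed back to any nearby value. This permits an induction on the set of variables that a plan changes.

Our main contribution is a matching lower bound (Theorem 4). It needs only a translating cube, polyhedral obstacles in three dimensions, and axis-parallel boxes with at most three grasps each. A box at rest keeps its position exactly, even under the perturbations that define robustness. We use this to store exponentially many bits in the position of one box, and we build a passage of polynomial size that reads all of them. Since PSPACE ≠ EXPSPACE, no polynomial-space algorithm decides these problems. This conclusion uses no complexity conjecture.

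Finally, we locate the boundary of decidability. For a cube and a fixed number of boxes with finitely many grasps, planning is undecidable if plans need not be robust (Theorem 5). Robust planning is undecidable if one box is pushed instead of grasped (Theorem 6).

| Actions (semialgebraic geometry in three dimensions) | Feasibility | Robust feasibility |
|---|---|---|
| Pick and place | undecidable | EXPSPACE-complete |
| Pick, place and push | undecidable | undecidable |

Robustness here is qualitative: the tolerated perturbation must be positive, but no lower bound on it is given. The plans in our lower bound have doubly exponentially small clearance.

## 2 Related Work

Reif (1979) proved that motion planning is PSPACE-hard, and Hopcroft, Schwartz and Sharir (1984) proved the same for independently moving rectangles. Canny (1988) gave the matching upper bound. In these problems all degrees of freedom can be driven directly. Wilfong (1991) studied planar obstacles that move only when the robot grasps them. He proved NP-hardness, and PSPACE-hardness when their final positions are prescribed.

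Alami, Laumond and Siméon (1994) organized manipulation planning around a manipulation graph. Their reduction property converts a path of simultaneous grasps and placements into finitely many transit and transfer motions. Vendittelli, Laumond and Mishra (2015, 2018) combined this idea with cylindrical decomposition and stratified controllability. They obtained decidability for a translating planar robot with open free space, first for two objects and then for any number. Deshpande, Kaelbling and Lozano-Pérez (2016) applied a similar method to semi-holonomic prehensile task and motion planning. Our upper bound belongs to this line of work and also builds finite graphs on cells. What it adds is a space bound and a hypothesis, reversibility, that makes sense for any factored system.

Vega-Brown and Roy (2020) is the closest work on complexity. They decide plan existence in polynomial space when the constraints are semialgebraic and all actions have *uniform stratified accessibility*. They also prove undecidability for arbitrary semialgebraic constraints. Theorem 4 shows that no polynomial-time translation takes pick-and-place planning into their polynomial-space class. Theorem 5 obtains undecidability from collision, grasp and placement constraints on boxes alone.

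In verification, robustness often means that adding noise to the dynamics does not make new states reachable (Asarin and Bouajjani 2001; Blanc and Bournez 2023). That is an assumption on the system, whereas we restrict the plans. Our setting is closer to that of Henzinger and Raskin (2000), who showed that undecidability for hybrid automata survives an open semantics. Theorem 6 is a geometric counterpart of their result.

The lower bounds use several known devices. Composing a relation with itself through one shared subroutine is due to Savitch (1970) and Stockmeyer and Meyer (1973), and Mayr and Meyer (1982) use a reversible form of it. Storing words in a Cantor set appears in Siegelmann and Sontag (1995). Lewis and Papadimitriou (1982) use the fact that backward steps do not change the outcome of a deterministic computation.

## 3 Reversible Factored Transition Systems

We use the model of Garrett et al. (2018), with the control variables existentially quantified.

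**Definition 1.** A *factored transition system* has state-space $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n\subseteq\mathbb R^N$ and finitely many *clauses*. For $A\subseteq\{1,\dots,n\}$, let
$$\Delta_A=\{(x,y)\in\mathcal X^2: x_i=y_i\text{ for all }i\notin A\}.$$
A clause $a$ has a nonempty *write set* $W_a$ and a set of *transitions* $T_a\subseteq\Delta_{W_a}$. The system is *reversible* if every clause $a$ has a companion with write set $W_a$ and transitions $\{(y,x):(x,y)\in T_a\}$.

A *problem* adds a rational initial state and a set of goal states. A *plan* is a finite sequence of transitions from the initial state to a goal state. The problem is *feasible* if it has a plan. It is *semialgebraic* if all its sets are given by first-order formulas over the ordered field of real numbers. Coefficients are integers written in binary, and exponents are written in unary.

### 3.1 Robustness

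**Definition 2.** Let $T_a^\circ$ be the interior of $T_a$ relative to $\Delta_{W_a}$. Its members are *robust transitions*. A problem is *robustly feasible* if it has a plan made of robust transitions.

Thus a perturbation respects the variable domains and the equality constraints. In particular, a placement is perturbed only among stable placements. Garrett et al. also leave unperturbed any value fixed by the initial state or by an equality in the goal. Section 4.4 covers that convention.

### 3.2 Pick-and-Place Planning

A pick-and-place problem has one robot with configuration space $\mathcal Q\subseteq\mathbb R^d$, fixed obstacles, and finitely many rigid objects. Object $o$ has a set of stable placements $\mathcal S_o$ and a set of grasps $\mathcal G_o$. We assume that these sets, the shapes and the forward kinematics are semialgebraic. Two bodies collide when their interiors meet.

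The variables are the configuration $q\in\mathcal Q$ and, for each object, $x_o\in\mathcal S_o\sqcup\mathcal G_o$. An extra discrete coordinate keeps the two parts of the union apart. At most one object is held. There are three kinds of clauses.

- *Move* writes $q$. The robot and any held object follow the segment from $q$ to $q'$ without collision.
- *Pick*$_o$ writes $q$ and $x_o$. The hand is empty, $x_o$ is a placement and $x_o'$ is a grasp. Some configuration $q''$ realizes this grasp at this placement. The segment from $q$ to $q''$ is collision-free with $o$ at rest, and the segment from $q''$ to $q'$ is collision-free with $o$ held.
- *Place*$_o$ is the reverse of *Pick*$_o$.

This system is reversible and semialgebraic. We have included the approach and retreat in *Pick*, whereas Garrett et al. make it instantaneous. Since both segments may be trivial, the same motions can be expressed. The effect is that the kinematic constraint, which reduces dimension, is solved again after a perturbation. Our upper bound refers to this formulation. Our lower bounds hold for both.

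**Definition 3.** A *box problem* is a pick-and-place problem in $\mathbb R^3$ in which the robot is a translating axis-parallel cube, the obstacles are polyhedral and the objects are axis-parallel boxes. Each box has a horizontal rectangle of placements and finitely many grasps. Each grasp puts a face of the robot against a face of the box. The goal is to bring the robot into a given open region.

## 4 Robust Reachability

We begin with an example on $\mathbb R^2$. Suppose that either variable may be rewritten, provided that $|x_1-x_2|=1$ before and after. The states reachable from $(0,1)$ form an infinite discrete set, which is not semialgebraic. No transition is robust. Now relax the condition to $0.9<|x_1-x_2|<1.1$. Every transition is robust, and small errors can be accumulated on purpose, so the reachable set becomes the union of two strips. We show that this simplification always occurs.

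### 4.1 Algebraic Tools

Let $\nu\ge2$. Call an operation *elementary* if, on inputs of length $L$ involving $O(\nu)$ real variables, it can be carried out in time $L^{\nu^{O(1)}}$ and also in work space $(\nu\log L)^{O(1)}$. We use three known facts.

**(T1)** Eliminating one block of like quantifiers is elementary. So is listing all sign vectors that a finite family of integer polynomials attains. Renegar (1992) gives algorithms for both with total work $L^{\nu^{O(1)}}$ and parallel time $(\nu\log L)^{O(1)}$. The space bound follows by the standard simulation of parallel time (Borodin 1977).

**(T2)** If a finite family of univariate polynomials is closed under differentiation, each sign vector is attained on an empty set, a point or an open interval. This is Thom's lemma (Basu, Pollack and Roy 2006, Chapter 5).

**(T3)** A finite family $F\subset\mathbb Z[u,t]$ has a projection family $\mathrm{Elim}_t(F)\subset\mathbb Z[u]$ with the following property. Let $S$ be a connected semialgebraic set on which $\mathrm{Elim}_t(F)$ has constant signs. Then $S\times\mathbb R$ is partitioned into finitely many graphs of continuous functions on $S$ and the bands that they bound, and $F$ has constant signs on each graph and band (Collins 1975; Basu et al. 2006, Theorem 5.16). The family consists of leading coefficients and principal subresultant coefficients formed from truncations of members of $F$. These are determinants of polynomial size, so computing them is elementary (Berkowitz 1984).

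**Lemma 1.** Let a quantifier-free formula define a set $\Omega$ in coordinates $(z,t_1,\dots,t_m)$, where $m\geq 1$. Then $O(m)$ elementary operations partition $\Omega$ into semialgebraic pieces whose fibers over each $z$ are connected or empty.

*Proof.* Let $F_m$ be the closure under $\partial/\partial t_m$ of the polynomials in the formula. For $j=m,\dots,2$, let $F_{j-1}$ be the closure of $\mathrm{Elim}_{t_j}(F_j)$ under $\partial/\partial t_{j-1}$. The pieces are those sign classes of $F_1\cup\dots\cup F_m$ that lie in $\Omega$.

Fix $z$ and a sign vector. Let $S_j\subseteq\{z\}\times\mathbb R^j$ be the set on which $F_1,\dots,F_j$ have the given signs. The set $S_0$ is a point. Suppose that $S_{j-1}$ is nonempty and connected. The family $\mathrm{Elim}_{t_j}(F_j)$ has constant signs on it, so $S_j$ is a union of graphs and bands by (T3). Each of these is connected and projects onto $S_{j-1}$. Each therefore meets the fiber of $S_j$ over a chosen point of $S_{j-1}$, and that fiber is connected or empty by (T2). Hence $S_j$ is connected or empty. ∎

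### 4.2 Supports

Fix a reversible system. A *walk* is a finite sequence of consecutive robust transitions. Its *support* is the union of their write sets. Let $E_A$ be the set of pairs $(x,y)$ joined by a walk with support exactly $A$, and let $\Omega_A$ be the set of states at which such a walk starts.

Walks can be reversed and concatenated, so $E_A$ is an equivalence relation on $\Omega_A$. Every state on a walk with support $A$ lies in $\Omega_A$, since one can go back to the start and then follow the whole walk. The relation $E_\emptyset$ is equality, and robust reachability is $\bigcup_AE_A$.

**Lemma 2.** $E_A$ is open in $\Delta_A$.

*Proof.* Let $x=x^0,\dots,x^k=y$ be a walk with support $A$, and let $(\tilde x,\tilde y)\in\Delta_A$ be close to $(x,y)$. Define
$$\tilde x^t_i=\begin{cases}\tilde x_i&\text{if none of steps }1,\dots,t\text{ writes }i,\\ \tilde y_i&\text{if none of steps }t+1,\dots,k\text{ writes }i,\\ x_i^t&\text{otherwise.}\end{cases}$$
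The first two cases overlap only for $i\notin A$, where they agree. Each $\tilde x^t$ lies in $\mathcal X$, because $\mathcal X$ is a product. If step $t$ does not write $i$, the same case applies at times $t-1$ and $t$, so the equality constraints hold. Each new transition is close to an old one and is therefore robust. The new walk joins $\tilde x$ to $\tilde y$ and has support $A$. ∎

**Theorem 1.** In a reversible semialgebraic factored transition system, robust reachability is a semialgebraic relation.

*Proof.* We construct $E_A$ by induction on $|A|$. Let $A\neq\emptyset$. Consider the first step at which the support of a walk becomes $A$. This gives
$$x\in\Omega_A\iff\bigvee_{B\subsetneq A}\ \bigvee_{a:\,B\cup W_a=A}\exists y,y'\ \big[(x,y)\in E_B\wedge(y,y')\in T_a^\circ\big].\tag{1}$$
Thus $\Omega_A$ is semialgebraic.

Let $z$ denote the coordinates of the variables outside $A$. Use Lemma 1 to partition $\Omega_A$ into pieces $C_1,\dots,C_M$ with connected or empty fibers $C_k(z)$. By Lemma 2, the classes of $E_A$ over $z$ are open in the fiber of $\mathcal X$ over $z$. Therefore each $C_k(z)$ lies in a single class.

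Let $\Gamma_z$ be the graph on $\{1,\dots,M\}$ that has the edge $kl$ when
$$\exists u\in C_k(z)\ \exists v\in C_l(z)\ \bigvee_{a:\,W_a\subseteq A}(u,v)\in T_a^\circ.\tag{2}$$
We claim that $x\in C_k(z)$ and $y\in C_l(z)$ satisfy $(x,y)\in E_A$ exactly when $k$ and $l$ lie in one component of $\Gamma_z$. A walk with support $A$ stays in $\Omega_A$ and over $z$, so it traces a path in $\Gamma_z$. Conversely, a pair $(u,v)$ as in (2) belongs to $E_A$, because its transition can be preceded by a closed walk at $u$ with support $A$. Hence all fibers along a path in $\Gamma_z$ lie in one class.

Eliminate the quantifiers in all the formulas (2). The sign vector at $z$ of the resulting polynomials determines $\Gamma_z$. For each attainable sign vector $s$, and each pair $k,l$ in one component of its graph, form the condition
$$(x,y)\in\Delta_A,\qquad z\text{ has sign vector }s,\qquad x\in C_k,\qquad y\in C_l.$$
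The disjunction of these conditions defines $E_A$. ∎

### 4.3 Decision Algorithm

The proof is an algorithm. The formulas that it produces can be doubly exponentially long, but they need not be stored.

**Theorem 2.** Robust feasibility of reversible semialgebraic problems is in EXPSPACE. It is decidable in polynomial time when $N$ and the number of quantified variables in the input are fixed.

*Proof.* Let $L$ be the input length, and let $\nu$ be $2+N$ plus the number of quantified variables. The formula
$$(x,y)\in\Delta_{W_a}\ \wedge\ \exists\varepsilon>0\ \forall(x',y')\in\Delta_{W_a}\ \big[\|(x',y')-(x,y)\|^2<\varepsilon\Rightarrow(x',y')\in T_a\big]$$
defines $T_a^\circ$ with $O(\nu)$ variables. So $O(\nu)$ elementary operations give quantifier-free formulas for the domains, the goal and all $T_a^\circ$.

Process all sets $A$ of the same cardinality together. There are at most $2^n\le L^\nu$ of them. One round consists of the elimination in (1), Lemma 1, the elimination in (2), a listing of sign vectors, and the computation of graph components. The last is elementary by Savitch's theorem. A round therefore takes $O(\nu)$ elementary operations. After $n$ rounds, one more operation decides whether the initial state is related to a goal state.

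In total there are $O(\nu^2)$ operations. Each raises the length of the data to a power $\nu^{O(1)}$, so all lengths are at most $L^{\nu^{O(\nu^2)}}$. This gives polynomial time for fixed $\nu$. For the space bound, recompute each bit of intermediate data whenever it is read. We then keep only one work space and a few position counters per operation. The total is $\nu^{O(\nu^2)}(\log L)^{O(1)}$, which is exponential in a polynomial in $L$. ∎

In particular, robust pick-and-place planning takes polynomial time when the number of objects and the dimension of $\mathcal Q$ are fixed and the geometry is given without quantifiers.

### 4.4 Irreversible Actions and Fixed Values

Some actions, such as cooking an object, cannot be undone but occur only a few times. The EXPSPACE bound persists if a plan may take at most $k$ steps from additional semialgebraic clauses, with $k$ given in unary. Such a plan consists of at most $k+1$ reversible walks separated by single steps. Its existence is one existential formula, in $O(kN)$ variables, over the relation of Theorem 1.

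This also handles the convention that initial values and goal constants are not perturbed. Add to each $\mathcal X_i$ an isolated copy of its initial value, and one of its goal constant if there is one. Start at the initial copies and require the goal copies at the end. Let the clauses treat each copy like the original value, except that they may not produce an initial copy or overwrite a goal copy. Taking interiors now leaves these values fixed. The transitions whose written variables have ordinary values before and after form a reversible system. A plan contains at most $2n$ other transitions.

## 5 Register Mazes

All our lower bounds pass through one intermediate model.

**Definition 4.** A *register maze* is a finite undirected multigraph, whose vertices are called *rooms*, together with finitely many *registers* taking values in $[0,1]$. Each room *owns* some of the registers, and a register may have several owners. Each edge has a *guard*, built with $\wedge$ and $\vee$ from rational inequalities $\alpha r+\beta r'\le\gamma$ in two registers. There are a start room, a goal room, and rational initial values in $(0,1)$.

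**Definition 5.** A *run* is a finite sequence of steps. A step either assigns any value to a register owned by the current room, or crosses an edge whose guard holds. A run is *strict* if all values lie in $(0,1)$ and each crossed guard still holds when every $\le$ is replaced by $<$. A *solution* is a run from the start room and initial values to the goal room.

Runs can be reversed, since an assignment can be undone in the room where it was made.

### 5.1 Normal Form

First replace conjunctions by edges in series and disjunctions by edges in parallel. The new rooms own nothing. Now each guard is one inequality $\alpha r+\beta r'\le\gamma$. We may assume that $r$ and $r'$ are different registers, by allowing zero coefficients. By scaling, we may assume that $|\alpha|,|\beta|,|\gamma|\le1/8$.

Next subdivide each edge by a room that owns nothing. Give the two old endpoints a fresh register $t$, initially $1/2$, and guard the two halves by
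$$\alpha r+\tfrac12\le t\qquad\text{and}\qquad t\le\gamma-\beta r'+\tfrac12.$$
Both bounds on $t$ lie in $[1/4,3/4]$. A suitable $t$ exists exactly when the old guard holds, and the same is true of the strict versions. Solutions and strict solutions are therefore preserved.

Call the subdividing rooms *lower* and all other rooms *upper*. Call the original registers $r_1,\dots,r_m$ and the fresh ones $t_1,\dots,t_{m'}$. Only upper rooms own registers. Each edge joins an upper room to a lower room and has a guard $\alpha r_i+\beta t_j\le\gamma$. No pair $(i,j)$ occurs on two edges.

### 5.2 The Scene

The registers become two layers of long bars, crossing at right angles. Each edge becomes a vertical shaft beside a crossing, in which the robot must pass between two bars and a slanted wall.

The robot occupies $q+[-5,5]^3$, and the third coordinate is height. Let $\Lambda$ be a multiple of $100$, large enough to supply the sites needed below. A *site* is a point $(100i,100j)$ inside $(0,\Lambda)^2$, with $i$ and $j$ integers.

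**Bars.** At displacement $\delta\in\mathbb R^3$, the bars for $r_i$ and $t_j$ occupy
$$\delta+[100i-1,100i+1]\times[0,\Lambda]\times[1,2]$$
and
$$\delta+[0,\Lambda]\times[100j-1,100j+1]\times[-3,-2]$$
respectively. The *slot* of a bar is the region that it sweeps as $\delta$ ranges over $[0,1]^3$. Its placements are $\delta\in[0,1]^2\times\{0\}$, on the floor of the slot. The value of $r_i$ is the coordinate $\delta_1$ of its bar, and the value of $t_j$ is the coordinate $\delta_2$ of its bar. The other horizontal coordinate is initially $1/2$.

**Shafts.** Give the rooms distinct heights $h_v$ that are multiples of $100$, positive for upper rooms and negative for lower rooms. A *shaft* is a vertical prism with cross-section
$$s+6\sigma+K+[-5,5]^2\subseteq s+[-11,12]^2,$$
where $s$ is a site, $\sigma\in\{-1,1\}^2$, and $K\subseteq[0,1]^2$ is compact and convex. Write the robot's horizontal position as $s+6\sigma+u$. Its footprint lies in the cross-section exactly when $u\in K$, as one sees by comparing support functions.

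Suppose that the robot is in the shaft and spans the height of a placed bar passing through $s$. Comparing intervals shows that it avoids this bar exactly when
$$\sigma_1(u_1-r_i)\ge0\ \text{ for the bar of }r_i,\qquad \sigma_2(u_2-t_j)\ge0\ \text{ for the bar of }t_j.\tag{3}$$

There are two kinds of shafts.

- An edge with guard $\alpha r_i+\beta t_j\le\gamma$ has a *gate* at site $(100i,100j)$, running between the heights of its two rooms. Here $\sigma=(\operatorname{sign}\alpha,\operatorname{sign}\beta)$, with $\operatorname{sign}0=1$, and $K=\{u\in[0,1]^2:\alpha u_1+\beta u_2\le\gamma\}$. If $K$ is empty, the guard never holds and we omit the gate.
- Each owner of a register has a *handle*, at a site of its own that lies on that register's bar and on no other bar. The handle runs from the owner's height down to height $-20$, with $K=[0,1]^2$ and $\sigma=(-1,-1)$. It contributes one grasp: the robot is at $(s+6\sigma,0)+\delta$ when the bar has displacement $\delta$. This is a face contact. There are no other grasps.

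**Rooms.** Room $v$ is the slab $[0,\Lambda]^2\times[h_v-10,h_v+10]$ with the open columns $(s+(-20,20)^2)\times\mathbb R$ removed. Here $s$ ranges over all sites except those of the gates and handles of $v$. The columns separate $v$ from every other shaft.

The free space is the union of the slots, shafts and rooms. Everything else is obstacle. The robot starts at $(50,50,h_{\rm start})$ and must reach the open unit ball around $(50,50,h_{\rm goal})$.

### 5.3 Correctness

**Theorem 3.** This box problem is computable from the maze in polynomial time, and only its initial placements depend on the initial register values.

1. A plan with $k$ placements yields a solution of the maze with at most $k$ assignments.
2. A solution of the maze yields a plan, and a strict solution yields a robust plan.

*Proof.* The claims about the construction are immediate.

(1) We first show that bars stay in their slots. Take the bar of $r_i$. The free space has second coordinate in $[0,\Lambda+1]$, so $\delta_2\in[0,1]$. The plane on which the second coordinate equals $50$ meets the free space only in rooms and in the slots of $r_1,\dots,r_m$. These sections are disjoint compact sets. The section of the bar moves continuously, so it stays in its own slot, and $\delta_1,\delta_3\in[0,1]$. The bars of the $t_j$ are symmetric. Consequently, a robot that holds a bar stays in the handle belonging to its grasp.

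If $|q_3|\le3$, the robot has a horizontal section at a height of absolute value in $(3,8]$. At that height the free space consists of disjoint shafts, so the robot's footprint lies in the cross-section of one shaft. If $|q_3|>3$, its center is not in a slot. In either case the center lies in a room or a shaft.

Let the *territory* of $v$ consist of room $v$, its handles, and the closed halves of its gates on its side of height $0$. Territories are closed. Two of them meet only at height $0$ in a gate that joins their rooms. When the center changes territory, the hand is therefore empty and the robot spans the heights of both bars at that gate. By (3) and $u\in K$,
$$\alpha r_i+\beta t_j\le\alpha u_1+\beta u_2\le\gamma.$$
So the guard holds. Each placement changes at most one register, and does so in the territory of an owner. The plan thus traces a solution.

(2) At height $h_v$ the robot can travel with positive clearance between $(50,50)$ and the mouths of the shafts of $v$, because the columns have width $40$ and spacing $100$.

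To cross an edge, it moves vertically through the gate at $u=(r_i,t_j)+\varepsilon\sigma$. To make an assignment, it descends the handle to height $0$ at $u=(\delta_1,\delta_2)+\varepsilon\sigma$. It then approaches the bar, grasps it and lifts it by $1/2$. It carries the bar to the new value and reverses these motions. With $\varepsilon=0$, all these motions are collision-free by (3).

For a strict solution, take $\varepsilon>0$ small. Then $u$ is interior to $K$ and the relevant inequalities in (3) are strict. Every *Move* has positive clearance, apart from the contact with a held bar, which perturbations do not affect. Now perturb the endpoints and placements in a *Pick*. The approach stays in the handle. It starts strictly on the free side of the grasped face and ends against that face. During the lift, $\delta$ stays in $[0,1]^3$ by convexity. So *Pick* is robust, and hence so is *Place*. ∎

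In these plans the grasping configuration is a continuous function of the placement. They are therefore also robust in the formulation of Garrett et al. (2018), where placements and waypoints are sampled and grasping configurations are computed from them.

## 6 Exponential-Space Lower Bound

### 6.1 Encoding Words

Fix a language in EXPSPACE and a deterministic one-tape machine for it. On a given input, the machine uses only the first $2^D$ cells, where $D$ is polynomial in the input length. It accepts by halting on the first cell, in a designated state, while scanning a blank.

A *configuration* is a word of length $2^D$ over a fixed alphabet $\Sigma=\{0,\dots,b-1\}$ in which exactly one letter carries the head and the state. Acceptance is signaled by a particular first letter $\mathsf{acc}$. A step $w\vdash w'$ rewrites two adjacent letters and preserves the number of heads. A fixed nondeterministic finite automaton over $\Sigma\times\Sigma$ accepts $(w,w')$ exactly when $w=w'$ or $w\vdash w'$.

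Write $\sim$ for the equivalence relation generated by $\vdash$. A configuration has at most one successor, and an accepting configuration has none. Eventual acceptance is therefore invariant under $\sim$. So the initial configuration $w_0$ is equivalent to an accepting one exactly when the machine accepts.

For a letter $a$ and a word $w=a_1\cdots a_k$, define
$$\varphi_a(t)=\frac{2a+1+t}{2b+1},\qquad\varphi_w=\varphi_{a_1}\circ\dots\circ\varphi_{a_k},\qquad I_w=\varphi_w([0,1]).$$
These maps are increasing and send $[0,1]$ into $(0,1)$. Different words of the same length have disjoint intervals.

A register can also hold a symbol from a fixed finite set. Assign to the symbols disjoint closed intervals of positive length in $(0,1)$. That a register holds a given symbol is then a guard, and so is the statement that two registers hold the same symbol. In strict runs we always use the midpoints.

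A *frame* $f$ consists of five registers. One holds an automaton state $\operatorname{st}(f)$, and the others are $f_1,\dots,f_4$. For a pair $\omega=(w,w')$ of words of equal length, put
$$\Phi_\omega(f)=\big(\varphi_w(f_1),\varphi_w(f_2),\varphi_{w'}(f_3),\varphi_{w'}(f_4)\big).$$
Write $f\sqsubseteq g$ for
$$f_1\ge g_1,\qquad f_2\le g_2,\qquad f_3\ge g_3,\qquad f_4\le g_4,$$
and write $f\sqsubset g$ if all four inequalities are strict. One may think of a frame as two intervals and of $\sqsubseteq$ as inclusion, but we do not require $f_1\le f_2$ or $f_3\le f_4$. Each $\Phi_\omega$ is continuous and preserves $\sqsubseteq$, and $\Phi_{\omega_1\omega_2}=\Phi_{\omega_1}\circ\Phi_{\omega_2}$.

**Definition 6.** The relation $R_k(f,g)$ holds if some pair $\omega$ of words of length $2^k$ takes the automaton from $\operatorname{st}(f)$ to $\operatorname{st}(g)$ and satisfies $f\sqsubseteq\Phi_\omega(g)$. It holds *strictly* if, in addition, $f\sqsubset\Phi_\omega(g)$, all values lie in $(0,1)$, and both state registers are at midpoints.

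### 6.2 A Passage That Reads Exponentially Many Letters

We build a maze $H_k$ with terminal rooms $\mathrm{in}_k$ and $\mathrm{out}_k$. It tests $R_k$ on two frames $U_k,V_k$ that none of its rooms owns.

The maze $H_0$ is one edge between two rooms that own nothing. Its guard is $R_0(U_0,V_0)$, written as a disjunction over the transitions of the automaton.

For $k\ge1$, the maze $H_k$ contains a single copy of $H_{k-1}$, which is used twice. It has a new frame $M_k$, a register $c_k$ for the symbols $1$ and $2$, and three new rooms $\mathrm{in}_k$, $\mathrm{mid}_k$ and $\mathrm{out}_k$. All three own $c_k$, $U_{k-1}$ and $V_{k-1}$. Only $\mathrm{in}_k$ and $\mathrm{out}_k$ own $M_k$. Let $\mathrm{Link}(f,g)$ mean that $\operatorname{st}(f)=\operatorname{st}(g)$ and $f\sqsubseteq g$. Define
$$G^1=[c_k=1]\wedge\mathrm{Link}(U_k,U_{k-1})\wedge\mathrm{Link}(V_{k-1},M_k),$$
$$G^2=[c_k=2]\wedge\mathrm{Link}(M_k,U_{k-1})\wedge\mathrm{Link}(V_{k-1},V_k).$$
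There are four new edges.

| Edge | Guard |
|---|---|
| $\{\mathrm{in}_k,\ \mathrm{in}_{k-1}\}$ | $G^1$ |
| $\{\mathrm{out}_{k-1},\ \mathrm{mid}_k\}$ | $G^1$ |
| $\{\mathrm{mid}_k,\ \mathrm{in}_{k-1}\}$ | $G^2$ |
| $\{\mathrm{out}_{k-1},\ \mathrm{out}_k\}$ | $G^2$ |

**Lemma 3.** If a run inside $H_k$ joins its two terminals, then $R_k(U_k,V_k)$ holds. If $R_k(U_k,V_k)$ holds strictly, then strict runs join the terminals in both directions, whatever values in $(0,1)$ the other registers have at the start.

*Proof.* Both claims are immediate for $k=0$. Let $k\ge1$.

For the first claim, reverse and shorten the run so that it goes from $\mathrm{in}_k$ to $\mathrm{out}_k$, begins and ends with an edge, and visits neither terminal in between. The frames $U_k,M_k,V_k$ then have constant values $f,e,g$.

During one visit to $H_{k-1}$, the registers $c_k,U_{k-1},V_{k-1}$ are constant as well. The guards $G^1$ and $G^2$ exclude each other, so a visit enters and leaves through edges with the same guard. The first visit enters from $\mathrm{in}_k$ under $G^1$, so it must leave from $\mathrm{out}_{k-1}$ to $\mathrm{mid}_k$. The last visit leaves to $\mathrm{out}_k$ under $G^2$, so it must have entered from $\mathrm{mid}_k$ at $\mathrm{in}_{k-1}$. Both visits therefore join the terminals of $H_{k-1}$.

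Let $(f',g')$ and $(f'',g'')$ be the values of $(U_{k-1},V_{k-1})$ during these two visits. The guards and the induction hypothesis give pairs $\omega_1,\omega_2$ of length $2^{k-1}$ with
$$f\sqsubseteq f'\sqsubseteq\Phi_{\omega_1}(g'),\qquad g'\sqsubseteq e\sqsubseteq f''\sqsubseteq\Phi_{\omega_2}(g''),\qquad g''\sqsubseteq g.\tag{4}$$
The two automaton paths meet at $\operatorname{st}(e)$, and monotonicity gives $f\sqsubseteq\Phi_{\omega_1\omega_2}(g)$. Hence $R_k(f,g)$ holds.

For the second claim, let $\omega$ witness that $R_k(f,g)$ holds strictly, and split it into halves $\omega_1,\omega_2$. Choose $g'',f'',e,g',f'$ in this order. Obtain each from its right-hand neighbor in (4) by adding $(\varepsilon,-\varepsilon,\varepsilon,-\varepsilon)$, and take its state from the automaton path. As $\varepsilon\to0$, the frame $f'$ tends to $\Phi_\omega(g)$. So for small $\varepsilon>0$ every inequality in (4) is strict and all values lie in $(0,1)$.

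In the starting terminal, set $M_k=e$ and load $c_k,U_{k-1},V_{k-1}$ for the adjacent half. Cross $H_{k-1}$ by induction. In $\mathrm{mid}_k$, load the values for the other half, and cross $H_{k-1}$ again. ∎

### 6.3 Simulating the Machine

**Theorem 4.** Robust feasibility of semialgebraic pick-and-place problems is EXPSPACE-complete. For box problems with at most three grasps per box, it is EXPSPACE-hard to distinguish robustly feasible problems from infeasible ones.

*Proof.* Membership is Theorem 2. For hardness, add to $H_D$ two registers $x,y$ and two rooms $P,P'$. Both rooms own $U_D$ and $V_D$. Room $P$ also owns $y$, and room $P'$ also owns $x$. Join $P$ to $\mathrm{in}_D$, and $P'$ to $\mathrm{out}_D$, by edges with the guard
$$\operatorname{st}(U_D)\text{ is initial}\ \wedge\ \operatorname{st}(V_D)\text{ is accepting}\ \wedge\ (x,x,y,y)\sqsubseteq U_D.$$
Join $P$ to a goal room, which owns nothing, by an edge with guard $x\in I_{\mathsf{acc}}$.

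The start room is $P$. Write $w_0$ as a prefix $v$ containing the head and the input, followed by blanks. Let $t_*\in(0,1)$ be the fixed point of $\varphi_{\rm blank}$. Set $x=\varphi_v(t_*)=\varphi_{w_0}(t_*)$ initially. This rational has polynomially many bits and lies in the interior of $I_{w_0}$. All other registers start at $1/2$.

Suppose that a run passes between $P$ and $P'$, in either direction. The values $x,y,U_D,V_D$ are constant during the passage. By Lemma 3, the automaton accepts some pair $\omega=(w,w')$ of length $2^D$ with $(x,x,y,y)\sqsubseteq\Phi_\omega(V_D)$. Since the entries of $V_D$ lie in $[0,1]$, it follows that
$$x\in I_w,\qquad y\in I_{w'},\qquad w\sim w'.$$
The intervals are disjoint, $x$ changes only in $P'$, and $y$ changes only in $P$. By induction, $x$ encodes a word equivalent to $w_0$ whenever the run is in $P$, and $y$ does so whenever it is in $P'$. If the run reaches the goal, the machine therefore accepts.

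Conversely, let the automaton accept $\omega=(w,w')$, and let $x$ and $y$ be interior to $I_w$ and $I_{w'}$. Give $V_D$ the entries $(\varepsilon,1-\varepsilon,\varepsilon,1-\varepsilon)$. For small $\varepsilon$ there is a frame with $(x,x,y,y)\sqsubset U_D\sqsubset\Phi_\omega(V_D)$. Take the two states from an accepting path. Lemma 3 then gives a strict passage in either direction.

To simulate $w\vdash w'$, put $y$ in the interior of $I_{w'}$ and pass to $P'$. Then put $x$ in the interior of $I_{w'}$ and return using the pair $(w',w')$. If the machine accepts, this produces a strict solution.

The maze has $O(D)$ rooms, registers and inequalities. Each register has at most three owners, and this remains true in the normal form. Theorem 3 gives, in polynomial time, a box problem with $O(D)$ boxes and at most three grasps per box. It is robustly feasible if the machine accepts and infeasible otherwise. ∎

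Because of this gap, the lower bound applies to any notion of robust feasibility that lies between ours and ordinary feasibility. The construction also bounds the output length of every planner that lists its actions.

**Corollary 1.** For every $m\geq1$ there is a robustly feasible box problem, with $O(m)$ boxes and description length polynomial in $m$, in which every plan makes at least $2^{2^m}$ placements.

*Proof.* Take a machine that, on input $1^m$, counts through $2^m$ binary cells and then accepts. We can take $D=m+O(1)$, and the machine runs for $T>2^{2^m}$ steps. One passage changes the remaining running time of the current word by at most one. So a solution visits at least $T+1$ different words, and $x$ and $y$ together take at least $T+1$ different values. This needs at least $T-1$ assignments. Apply Theorem 3. ∎

## 7 Undecidable Problems

Theorem 2 has two hypotheses on plans and actions, robustness and reversibility. We now remove each in turn.

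Fix a deterministic two-counter program whose halting, as a function of the initial counters, is undecidable (Minsky 1967). Present it as a set of branches $e:\ell\to\ell'$ between labels. A branch may test whether one counter is zero or positive, and then adds $d_{e,j}\in\{-1,0,1\}$ to counter $j$. It decrements a counter only after testing that the counter is positive. At most one branch applies to each configuration, and none leaves the halting label. Encode a counter value $c$ by $2^{-c-1}$, so that branch $e$ multiplies the $j$th code by $\lambda_{e,j}=2^{-d_{e,j}}$.

### 7.1 Zero Clearance

**Theorem 5.** There is a fixed scene for which feasibility of box problems is undecidable. The input consists only of the rational initial placements of two boxes.

*Proof.* Use registers $x_1,x_2,y_1,y_2$. Each label $\ell$ has a room $P_\ell$ that owns $y_1,y_2$. Each branch $e:\ell\to\ell'$ has a room $P_e$ that owns $x_1,x_2$. Join $P_\ell$ to $P_e$ with the guard
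$$\mathrm{test}_e(x)\wedge\bigwedge_{j=1,2}\big[x_j\le\tfrac12\wedge y_j=\lambda_{e,j}x_j\big].$$
Here a zero test is $x_j\ge2/5$ and a positivity test is $x_j\le1/3$. Join $P_e$ to $P_{\ell'}$ with the guard $x_1=y_1\wedge x_2=y_2$. Each equality is a pair of inequalities. The run starts at the initial label with $x$ encoding the initial counters. The goal is the room of the halting label.

In $P_\ell$, call $(\ell,x)$ the current configuration. In $P_e$, call $(\ell',y)$ the current configuration. Crossing an edge of the second kind preserves it. Crossing an edge of the first kind forward executes $e$. When such an edge is crossed backward, each $x_j=y_j/\lambda_{e,j}$ is a power of two that is at most $1/2$, and so is a valid code. The test also holds, so the run moves to a predecessor of the current configuration.

By determinism, halting is invariant under all these moves. Every forward step can be simulated. The maze therefore has a solution exactly when the program halts. Apply Theorem 3. ∎

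By Theorem 2, robust feasibility in this same scene is decidable in polynomial time.

### 7.2 Pushing

A *pushable* box has no grasps. It has finitely many prescribed contacts, each of which puts the robot against one of its vertical faces. A *Push* clause writes $q$ and the placement of the box. The empty robot moves straight to a contact, slides the box straight along the floor, and moves straight to $q'$, all without collision. The direction of sliding must be within $45^\circ$ of the inward normal of the face.

**Theorem 6.** There is a fixed scene, with one pushable box and otherwise as in Definition 3, for which it is undecidable to distinguish robustly feasible problems from infeasible ones. The input consists only of rational initial placements.

*Proof.* Extend register mazes by one register $z$ that each room may be allowed to raise, to lower, both, or neither. Represent $z$ by a pushable bar among the bars of the $r_i$. A room that may raise $z$ gets a handle with $\sigma_1=-1$, and a room that may lower it gets a handle with $\sigma_1=1$. In each handle the contact position is $(s+6\sigma,0)+\delta$.

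A push changes $z$ only in the permitted direction, and the robot stays in the handle while pushing. A push of positive length along the normal, between interior placements and with the waypoints of Section 5.3, is robust. The proof of Theorem 3 therefore applies to extended mazes.

Now we can build a one-way edge from $u$ to $v$ with guard $G$. Insert a room that may raise $z$ and can change nothing else. Join it to $u$ with guard $G\wedge z\le1/3$, and to $v$ with guard $z\ge2/3$. Let $u$ and $v$ both raise and lower $z$. A run can pass from $u$ to $v$ exactly when $G$ holds, and it can do so strictly when $G$ holds strictly. It can never pass from $v$ to $u$.

Take the maze of Theorem 5 and direct its edges as $P_\ell\to P_e\to P_{\ell'}$. Replace each of its four registers by a lower and an upper estimate, both starting at the old initial value. The two guards become
$$\mathrm{test}_e\wedge\bigwedge_j\big[y_j^-\le\lambda_{e,j}x_j^-\wedge y_j^+\ge\lambda_{e,j}x_j^+\big]\qquad\text{and}\qquad\bigwedge_j\big[x_j^-\le y_j^-\wedge x_j^+\ge y_j^+\big].$$
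A zero test is now $x_j^-\ge2/5$, and a positivity test is $x_j^+\le1/3$.

By induction, the true code of counter $j$ lies in $[x_j^-,x_j^+]$ in a label room, and in $[y_j^-,y_j^+]$ in a branch room. A test can therefore be passed only when it is true. Every run follows the computation, so there is no solution unless the program halts.

If the program halts, follow its finite computation and widen each estimate by $\varepsilon$ at each edge. As $\varepsilon\to0$, all estimates converge to the true codes. For small $\varepsilon$ they lie in $(0,1)$ and pass every test strictly. This is a strict solution, and so the problem is robustly feasible. ∎

## 8 Conclusion

We determined the complexity of the condition under which sampling-based planners for factored transition systems are guaranteed to succeed. With semialgebraic constraints and reversible actions, robust feasibility is decidable in exponential space. This bound is attained by a cube moving boxes in three dimensions. Planning for independently actuated boxes lies in PSPACE, so the extra difficulty comes from the rule that an object rests until the robot reaches it. Allowing zero clearance, or one pushable box, makes the problem undecidable.

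### 8.1 Future Work

Our scenes use the third dimension to cross bars and passages, and they rely on prescribed grasps. We do not know whether the lower bounds hold in the plane, or when every contact is a grasp. The algorithm of Section 4 is also far from practical. It would be useful to know whether its induction on supports can be run lazily alongside a sampling-based planner, so that it considers only the objects that the robot is found to reach.
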